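# A Short Proof of the Duality Gap Theorem for the K-Median Problem on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Ahn concerns the strong linear programming relaxation of the k-median problem on n-node trees with unit edge lengths. The relaxation is exact when $k=1$ or $k\ge\lfloor (n-1)/2\rfloor$. For every other $k$ some tree has a duality gap, provided $n\ne 8$, and there are families of trees whose limiting relative gap tends to $1/2$ as $k$ grows. We give a short, self-contained proof. Exactness comes from a greedy choice of medians, and all the gaps come from one family of trees.

## 1. Introduction

The k-median problem is a basic model of location theory, and its strong linear programming relaxation is a standard source of lower bounds. Trees are among the simplest networks on which this bound can fail to be exact.

Let $I=\{1,\dots,n\}$ be the nodes of a tree whose edges have length 1, let $c_{ij}$ be the distance from $i$ to $j$, and let $1\le k\le n$. We seek $k$ nodes, called medians, that minimize the sum over all nodes of the distance to the nearest median. The variable $y_j$ records whether $j$ is a median, and $x_{ij}$ whether $i$ is assigned to $j$.

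**Integer Program Formulation :**

$$Z_{IP}=\min\sum_{i,j}c_{ij}x_{ij}$$

over integral $x,y$ satisfying

$$\sum_j x_{ij}=1,\qquad \sum_j y_j=k,\qquad 0\le x_{ij}\le y_j\le 1\qquad (i,j\in I).\tag{1}$$

**Linear Program Formulation :**

$Z_{LP}$ is the same minimum over real $x,y$ satisfying (1). Thus $Z_{LP}\le Z_{IP}$. In either program we say that node $i$ *pays* $\sum_j c_{ij}x_{ij}$.

Ahn, Cooper, Cornuéjols and Frieze [2] analyzed this relaxation probabilistically, and de Vries, Posner and Vohra [3] studied its polyhedral structure and worst case on trees. Li and Svensson [5] describe the familiar star example with $Z_{IP}/Z_{LP}=2k/(k+1)$, in which the center has no demand. Our subject is Theorem 10 of Ahn [1], restated as Theorem 4 below. We recall a version of it in [2] as well, but we have not had the full texts of [2] and [3] at hand, so our comparisons are with [1].

The proof in [1] obtains exactness from an induction on dominating sets and a recursive description of the extremal trees. It obtains gaps from three constructions, chosen by the parity of $n$ and the value of $k$. A fourth construction, whose optimal solutions are stated without verification, gives the limits.

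In this paper a greedy argument replaces both the induction and the recursive description. One pair of estimates, Lemma 3, serves for all the examples. Our trees are those of Figures 4 and 6 of [1] with $k+1$ spokes, except that the spokes may carry different numbers of leaves. With this freedom, a gap follows from a strict triangle inequality among three integers, and no linear program has to be solved to find it.

## 2. Structural Analysis

Every tree in this section has unit edge lengths. We write $a^+=\max(a,0)$. The first lemma is the usual dual bound, which is also Lemma 3 of [1].

**Lemma 1 :**

For real numbers $V_i$ $(i\in I)$, put $\rho_j=\sum_i(V_i-c_{ij})^+$. Then $Z_{LP}\ge\sum_iV_i-k\max_j\rho_j$.

**Proof :**

By (1),
$$\sum_iV_i-\sum_{i,j}c_{ij}x_{ij}=\sum_{i,j}(V_i-c_{ij})x_{ij}\le\sum_j\rho_jy_j\le k\max_j\rho_j .\quad //$$

**Definition 1 :**

The *closed neighborhood* of a node consists of the node and its neighbors. A set $D$ *dominates* a node if it meets that node's closed neighborhood. It is a *dominating set* if it dominates every node.

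The next lemma is due to Meir and Moon [6]. We include its well-known greedy proof.

**Lemma 2 :**

Every tree has, for some $s$, a dominating set of $s$ nodes and $s$ nodes $u_1,\dots,u_s$ with pairwise disjoint closed neighborhoods.

**Proof :**

Root the tree, regard the root as its own parent, and start with $D=\emptyset$. While there is an undominated node, let $u_i$ be a deepest one and add its parent to $D$. This parent dominates every node that is within distance 2 of $u_i$ and no deeper than $u_i$. Hence every later $u_j$ is at distance at least 3 from $u_i$. //

We now describe the trees that have a gap. Take integers $k\ge2$, $b\ge1$ and
$$1\le m_1\le\dots\le m_{k+1},\qquad m_2\le m_1+1 .$$
Join a center $0$ to *hubs* $h_1,\dots,h_{k+1}$ by paths of length $b$ that meet only at $0$, and attach $m_i$ leaves to $h_i$. *Spoke* $i$ is the component containing $h_i$ when the center is deleted. The *depth* of a node is its distance from the center. The tree has $M=\sum_i m_i$ leaves and $N=(k+1)b+1$ non-leaf nodes.

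```
           |<-- b edges -->|
           +---o--- ... ---h_1      ===  m_1 leaves
           |
  center   0---o--- ... ---h_2      ===  m_2 leaves
           |         :
           +---o--- ... ---h_(k+1)  ===  m_(k+1) leaves
```

⟨Figure 1⟩ A Tree with $k+1$ Spokes

**Lemma 3 :**

For this tree and every integer $q$ with $3\le q\le k+1$,

$$Z_{IP}\ \ge\ M+(N-k)+b(m_1+m_2),\tag{2}$$

$$Z_{LP}\ \le\ M+b(N-k)+\frac{b(m_1+\dots+m_q)}{q-1}.\tag{3}$$

**Proof :**

Fix $k$ medians. Each of the $M+N-k$ other nodes is at distance $1+e$ from its nearest median, where we call $e\ge0$ its *excess*. For (2) we need a total excess of at least $b(m_1+m_2)$.

If two spokes contain no median, each of their leaves has excess at least $b$, which suffices. Otherwise one spoke is empty, every other spoke has exactly one median, and the center is not a median. Take a median of least depth $t\ge1$. The leaves of the empty spoke have excess $b+t$, and its hub has excess $b+t-1\ge b$. If $t\le b$, the leaves in the spoke of the chosen median have excess $b-t$. So the total excess is at least
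$$m_1(b+t)+b+m_1(b-t)^+\ \ge\ b(2m_1+1)\ \ge\ b(m_1+m_2).$$

For (3), let $\varepsilon=1/(q-1)$. Put $y=\varepsilon$ at the center, $y=1-\varepsilon$ at $h_1,\dots,h_q$, $y=1$ at the other hubs, and $y=0$ elsewhere. These values sum to $k+1-(q-1)\varepsilon=k$. Assign each node of spoke $i$ to $h_i$ with weight $y_{h_i}$, and to the center with the remaining weight. Assign the center as if it lay in spoke 1. This satisfies (1).

A leaf in one of the first $q$ spokes pays $1+\varepsilon b$, and every other leaf pays 1. A non-leaf node $v$ has weight $y_v$ on itself and the rest within distance $b$, so it pays at most $b(1-y_v)$. Summing gives (3). //

The statement in [1] divides the gap by $Z_{LP}$, while the calculation there divides it by $Z_{IP}$. We prove both versions.

**Theorem 4 (Ahn [1, Theorem 10]) :**

For trees with unit edge lengths and $1\le k\le n$, the following hold.

(a) If $k=1$ or $k\ge\lfloor (n-1)/2\rfloor$, then every $n$-node tree has $Z_{IP}=Z_{LP}$.

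(b) If $2\le k<\lfloor (n-1)/2\rfloor$ and $n\ne8$, then some $n$-node tree has $Z_{IP}>Z_{LP}$.

(c) For each $k\ge2$, the ratio $(Z_{IP}-Z_{LP})/Z_{LP}$ converges along some infinite family of trees to a number $r(k)$, where $r(2)=1/4$, $r(3)=1/3$ and $r(k)\to1/2$ as $k\to\infty$. The same holds for $(Z_{IP}-Z_{LP})/Z_{IP}$, along another family, with $r(k)=(k-1)/(2k)$.

**Proof :**

**(a)** If $k=1$, then (1) forces $x_{ij}=y_j$, so every feasible solution is a convex combination of integral ones.

Now let $k\ge2$. The hypothesis says that $n\le2k+2$. Apply Lemma 2. If $s\le k$, enlarge the dominating set to $k$ medians. They cost $n-k$, and Lemma 1 with all $V_i=1$ gives $Z_{LP}\ge n-k$.

If $s\ge k+1$, then the disjoint closed neighborhoods, each having at least two nodes, must be exactly $k+1$ pairs $\{u_i,w_i\}$ covering the tree. In particular each $u_i$ is a leaf. By connectedness $w_{k+1}$ is adjacent to another $w_i$, so the medians $w_1,\dots,w_k$ cost $k+1+2=k+3$. As in [1], take $V=2$ at each $u_i$ and $V=1$ at each $w_i$. Every $\rho_j$ equals 2, so Lemma 1 gives $Z_{LP}\ge3(k+1)-2k=k+3$.

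**(b)** With $b=1$ and $q=3$, Lemma 3 gives
$$Z_{IP}-Z_{LP}\ \ge\ \frac{m_1+m_2-m_3}{2}.$$
Since $n\ge2k+3$, we have $M=n-k-2\ge k+1$ leaves to distribute, and we need $m_3<m_1+m_2$.

If $k\ge3$, take $m_1=\dots=m_k=1$ and $m_{k+1}=M-k$. If $k=2$, split $M$ into three parts as equally as possible. Here $M\ne4$ because $n\ne8$. For $M=3$ the parts are $1,1,1$. For $M\ge5$ we have $m_2\ge2$, so $m_3\le m_1+1<m_1+m_2$.

**(c)** Let every $m_i$ equal $m\ge2$, so that $M=(k+1)m$, and put $a=b+b/k$. We claim that

$$0\le Z_{IP}-m(k+1+2b)\le 2bN,\qquad 0\le Z_{LP}-m(k+1+a)\le bN.\tag{4}$$

Lemma 3 with $q=k+1$ gives the first and last inequalities. For the second, use the medians $h_1,\dots,h_k$. The leaves then pay $km+(2b+1)m$ in total, and each non-leaf node pays at most $2b$.

For the third, take $V=1+a$ at the leaves and $V=0$ elsewhere. A leaf $j$ has
$$\rho_j=(a+1)+(m-1)(a-1)\le ma .$$
A non-leaf node $j$ of depth $t\le b$ is at distance $b+1-t$ from $m$ leaves and $b+1+t$ from the other $km$. Hence
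$$\rho_j=m\left[\,b/k+t+(b-kt)^+\right]\le ma .$$
Lemma 1 gives $Z_{LP}\ge(k+1)m(1+a)-kma=m(k+1+a)$, which proves (4).

Fix $b=\max(6,k)$ and let $m\to\infty$. By (4),
$$\frac{Z_{IP}-Z_{LP}}{Z_{LP}}\ \longrightarrow\ \frac{2b-a}{k+1+a}=\frac{b(k-1)}{(k+1)(k+b)} .$$
This equals $1/4$ for $k=2$ and $1/3$ for $k=3$. For $k\ge6$ it equals $(k-1)/(2k+2)$, which tends to $1/2$.

For the other ratio, take $m=b^2$ and let $b\to\infty$ with $k$ fixed. By (4), $Z_{IP}/(mb)\to2$ and $Z_{LP}/(mb)\to1+1/k$. Therefore $(Z_{IP}-Z_{LP})/Z_{IP}\to(k-1)/(2k)$. //

We close with two remarks. The trees met in the last case of (a) are those whose domination number is half their order. They were characterized by Payan and Xuong [7] and by Fink et al. [4], though the proof does not use that result. In (b), the condition $n\ne8$ enters only because 4 is the one integer $M\ge3$ that is not the perimeter of a nondegenerate triangle with integer sides.
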